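# Factorizations versus solves in deterministic least squares methods for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Dax's hybrid algorithm for linear inequalities exploits the fact that another least squares solve with a stored factorization is much cheaper than a new factorization. In this paper we ask how far factorizations can be traded for solves. We consider deterministic methods that see an $m\times n$ matrix $A$ of rank $n<m$ only through weighted least squares solves and products with $A$ and $A^T$. Only these queries are counted. Let $e$ be the vector of ones, and suppose that $Ax\ge e$ has a solution for which the mean entry of $Ax$ is at most $\kappa$, where $\kappa\ge2$. With $K$ factorizations, the first made before any query, the worst-case number of queries needed to solve the system lies between $cQ$ and $14KQ$, where
$$Q=\min\{n,\ m-n,\ \sqrt m\,\kappa^{1/(2K)}\}$$
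and $c>0$ is an absolute constant. Thus the order is determined for every fixed $K$. Moreover, a method of this kind that makes at most $c\min\{n,m-n\}$ queries leaves an error of at least $m^{-K-1}$ on some normalized least deviation problem.

**Keywords** Linear inequalities · Least deviation problem · Fixed matrix iterations · Hybrid algorithms · Number of factorizations · Lower bounds

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $n<m$, and let $b\in\mathbb R^m$. The Euclidean least deviation problem for the system $Ax\ge b$ is
$$\text{minimize}\quad F(x)=\|(b-Ax)_+\|^2. \tag{1.1}$$
Here and below $\|\cdot\|$ is the Euclidean norm. All minimizers give the same correction vector, $y^*=(b-Ax^*)_+$.

Dax [5] considers two ways of reducing (1.1) to problems of the form
$$\text{minimize}\quad \|D^{1/2}(Ax-v)\|^2, \tag{1.2}$$
where the *weight matrix* $D$ is diagonal and nonnegative. In Newton's method [2, 7, 19], $D$ selects the rows that are violated or tight at the current point, so each iteration may need a new factorization. In the fixed matrix iteration, $D=I$ throughout and one factorization serves all the solves. (An inexact version is studied in [13].) The hybrid algorithm of [5] performs many solves of the second kind for each solve of the first kind. This suggests a question about all such combinations: if the weights and the right-hand sides are chosen in the best possible way, how many solves does it take to make up for missing factorizations?

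To make the question precise, consider a method that knows $m$, $n$ and $b$, but not $A$. It may *factorize* any weight matrix, and it may keep all its factorizations. It learns about $A$ through two kinds of *queries*.

- A *solve* names a factorized matrix $D$ and a vector $v$. It returns the minimum-norm solution $x$ of (1.2), together with $Ax$.
- A *product* returns $Ax$ or $A^Ty$ for a vector of the method's choice.

A *$(K,T)$-method* is a deterministic procedure that makes at most $K$ factorizations and at most $T$ queries, and then returns a point $\hat x$. The first factorization is made before the first query. Every later choice may depend on all previous answers. Other computations, such as line searches, are exact and free of charge. The entries of the factors are not disclosed.

The difficulty already appears when $b=e$, the vector of ones. Define
$$\kappa(A)=\min\{e^TAx/m \mid Ax\ge e\}, \tag{1.3}$$
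with $\kappa(A)=\infty$ for an inconsistent system. This number is at least $1$ and depends only on $\operatorname{Range}(A)$. Given $\kappa\ge2$ and $K\ge1$, let $T^*$ be the least $T$ for which some $(K,T)$-method solves $Ax\ge e$ whenever $\kappa(A)\le\kappa$. We prove that
$$cQ\le T^*\le14KQ,\qquad Q=\min\{n,\ m-n,\ \sqrt m\,\kappa^{1/(2K)}\}, \tag{1.4}$$
where $c>0$ is an absolute constant. For example, if $n=\lfloor m/2\rfloor$ and $\kappa=m$, then one, two and three factorizations require of the order of $m$, $m^{3/4}$ and $m^{2/3}$ queries, respectively. The lower bound is the main result. The upper bound shows that its exponent cannot be improved.

Let us relate (1.4) to earlier work. Path-following methods take $O(\sqrt m\log(1/\varepsilon))$ steps to reach accuracy $\varepsilon$, each step with its own weights [20]. The randomized method of Lee and Sidford [12] replaces $\sqrt m$ by $\sqrt n$, up to logarithmic factors. Old factorizations have long been reused through low-rank corrections [10] and preconditioning [17]. Projection and rescaling methods [4, 18] also keep one projector for many steps. These are all upper bounds.

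The lower bounds in [3, 6, 11] concern access to a matrix through products. They do not apply here, since one solve with new weights can solve an arbitrary square subsystem. We know of no published lower bound on the number of factorizations in the present model.

Our proof follows the resisting oracle approach of Nemirovski and Yudin [16]: the matrix is built while the method runs. Section 2 shows how to answer a query without deciding whether the system is consistent. Section 3 shows how to do so many times, and Section 4 bounds the effect of a new factorization. The matching algorithm is given in Section 5. Section 6 draws the consequences for (1.1) and for hybrid algorithms.

## 2 Answering the queries

A vector $u\in\operatorname{Range}(A)$ is a fitted vector for (1.2) exactly when $D(v-u)\in\operatorname{Null}(A^T)$. So the outcome of a solve is certified by a few vectors in these two subspaces, and it is enough to record their spans.

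A *state* is a quadruple $(U,W,p,q)$, where $U$ and $W$ are orthogonal subspaces of $\mathbb R^m$ and
$$p>0,\qquad q>0,\qquad p\perp W,\qquad q\perp U. \tag{2.1}$$
The subspaces are the disclosed parts of $\operatorname{Range}(A)$ and $\operatorname{Null}(A^T)$. We call $p$ and $q$ the *witnesses*. The first can still be placed in $\operatorname{Range}(A)$, which makes $Ax\ge e$ consistent. The second can still be placed in $\operatorname{Null}(A^T)$, which makes it inconsistent. The initial state is $(\{0\},\{0\},e,e)$.

A *primal request* $(D,v)$ asks for vectors $u,w$ with $w=D(v-u)$. A *dual request* asks for $u=D(v-w)$ instead. In either case an *answer* consists of such vectors and new witnesses $p',q'$ for which
$$(U+\operatorname{span}\{u\},\ W+\operatorname{span}\{w\},\ p',\ q')$$
is a state. The *upper half* of $D$ is a set of $\lfloor m/2\rfloor$ indices with the largest weights, ties being broken in a fixed way. The *lower half* is its complement. For an index set $Z$, let $E_Z$ denote the diagonal projector onto the coordinates in $Z$.

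**Lemma 1** *Let $(U,W,p,q)$ be a state with $\dim U+\dim W+2<\lfloor m/2\rfloor$, and let $(D,v)$ be a primal request. There is a subspace $Y$, of dimension at most $2\dim U+3\dim W+7$, with the following property. Let $\xi,\eta\perp Y$ be supported on the upper and lower halves of $D$, respectively, and suppose that*
$$\|\xi\|\,\|\eta\|\ge2p^Tq,\qquad p'=p+\xi>0,\qquad q'=q+\eta>0. \tag{2.2}$$
*Then the request has an answer with witnesses $p',q'$, and $p'^Tq'=p^Tq$. The same holds for a dual request, with $(U,p)$ and $(W,q)$ interchanged.*

*Proof* Let $Z$ be the set of indices of zero weight, and let $D^+$ be the pseudo-inverse of $D$. Put $U_1=U+\operatorname{span}\{p,v\}$, $W_1=W+\operatorname{span}\{q\}$, and
$$Y=U_1+DU_1+W_1+D^+W_1+E_ZW_1.$$
Then $p'\perp W$, $q'\perp U$, and $p'^Tq'=p^Tq$. Denote this product by $M$. It remains to find $u,w$ such that $w=D(v-u)$ and
$$u\perp W,\quad u\perp q',\quad w\perp U,\quad w\perp p',\quad u\perp w. \tag{2.3}$$

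Assume first that no vector in $q'+W$ vanishes on $Z$. Let $u$ minimize $\|D^{1/2}(v-u)\|$ over $(W+\operatorname{span}\{q'\})^\perp$. Then $w=D(v-u)$ belongs to $W+\operatorname{span}\{q'\}$ and vanishes on $Z$. Hence $w\in W$, and (2.3) holds.

Otherwise, choose $w_0\in W$ such that $q'+w_0$ vanishes on $Z$. Since $\eta\perp E_ZW_1$,
$$0=(E_Z\eta)^T(q+w_0+\eta)=\|E_Z\eta\|^2.$$
So both $\eta$ and $\tilde q=q+w_0$ vanish on $Z$. As $\eta\neq0$, some weight in the lower half is positive. Therefore the whole upper half lies outside $Z$.

We now work on the coordinates outside $Z$. Let $\hat U,\hat p,\hat v,\hat\xi$ be obtained from $U,p,v,\xi$ by restriction and multiplication by $D^{1/2}$. Let $\hat W,\hat q,\hat\eta$ be obtained in the same way, with $D^{-1/2}$, from $\{w\in W\mid E_Zw=0\}$, $\tilde q$ and $\eta$. Then
$$\hat U\perp\hat W,\qquad \hat p\perp\hat W,\qquad \hat q\perp\hat U,\qquad \hat p^T\hat q=M.$$
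By the definition of $Y$, both $\hat\xi$ and $\hat\eta$ are orthogonal to $\hat U,\hat W,\hat p,\hat q,\hat v$. Their supports are disjoint. Since every weight in the upper half is at least every weight in the lower half, $\|\hat\xi\|\|\hat\eta\|\ge2M$.

Take any $a_0\in\hat U+s\hat p$ and $a_0'\in\hat W+t\hat q$, with $s,t$ real, and put $a=a_0+s\hat\xi$ and $a'=a_0'+t\hat\eta$. Then
$$\|a_0-a_0'\|^2=\|a_0+a_0'\|^2-4stM\le\|a_0+a_0'\|^2+s^2\|\hat\xi\|^2+t^2\|\hat\eta\|^2=\|a+a'\|^2.$$
Consequently
$$|\hat v^T(a-a')|=|\hat v^T(a_0-a_0')|\le\|\hat v\|\,\|a+a'\|.$$
Thus $a+a'\mapsto\hat v^T(a-a')$ is a well-defined linear functional of norm at most $\|\hat v\|$. Its domain has dimension at most $\dim U+\dim W+2$, so it is a proper subspace. Hence the functional is represented by a vector $z$ with $\|z\|=\|\hat v\|$.

Put $\hat u=(\hat v+z)/2$ and $\hat w=(\hat v-z)/2$. Then $\hat u$ is orthogonal to every $a'$, $\hat w$ is orthogonal to every $a$, and $\hat u\perp\hat w$. Let $w=D^{1/2}\hat w$, extended by zero on $Z$. The vector $D^{-1/2}\hat u$ is orthogonal to every member of $W$ that vanishes on $Z$, so it has an extension $u\perp W$. These vectors satisfy $w=D(v-u)$ and (2.3). The dual case follows by symmetry. □

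Let us now turn queries into requests. Along with the state we keep a linear isometry from a subspace $X\subseteq\mathbb R^n$ onto $U$. It is the part of $A$ that has been fixed. Whenever a request enlarges $U$, we extend the isometry arbitrarily.

*A solve $(D,v)$.* Let $Z$ be the set of zero weights. Answer the primal request $(D,v)$ by $u_1,w_1$. Then answer the dual request $(E_Z,-u_1)$ by $u_2,w_2$. Return $u=u_1+u_2$ and its preimage in $X$.

*A product $A^Ty$.* Return the vector $x$ produced by the solve $(I,y)$.

*A product $Ax$.* If $x\notin X$, add to $U$ a unit vector orthogonal to $U$, $W$ and $q$. Make it the image of the normalized component of $x$ orthogonal to $X$. Return the image of $x$.

The output $\hat x$ is treated as one more product. During the $T$ queries there are at most $2T$ requests, and $\dim U,\dim W\le2T$. The output adds at most one dimension to $U$.

**Lemma 2** *Let $2T+2\le\min\{n,m-n\}$. Suppose that all the requests raised by a method with $T$ queries have been answered, and let $p$ be the first witness of the final state. Then there are two matrices with orthonormal columns, $A$ and $A'$, for which all the returned values are correct. The system $A'x\ge e$ is inconsistent, whereas*
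$$\kappa(A)\le\frac{e^Tp}{m\min_ip_i}.$$
*Moreover, $A\hat x$ has a nonpositive entry.*

*Proof* Let $L$ be any $n$-dimensional subspace with $U\subseteq L\subseteq W^\perp$, and extend the isometry to a map from $\mathbb R^n$ onto $L$.

Consider a solve. Since $u_2$ is supported on $Z$, we have $D(v-u)=w_1\perp L$. So $u$ is a fitted vector. Any other fitted vector differs from $u$ by some $u'\in L$ supported on $Z$. Since $E_Zu=-E_Zw_2$, we have $u^Tu'=-w_2^Tu'=0$. Thus $u$ has minimum norm, and so has its preimage. The products are correct because the columns are orthonormal.

The bounds on the dimensions allow us to choose $L$ containing $p$, which gives $A$, or orthogonal to $q$, which gives $A'$. Finally, $A\hat x\in U$ is orthogonal to $q>0$. □

## 3 Keeping the witnesses positive

Lemma 1 calls for changes of large Euclidean norm. We supply them by raising one entry a long way and disturbing the others only slightly. The next lemma uses the volumetric spanners of Hazan and Karnin [8]. The determinant argument in its proof is that of Bhaskara, Mahabadi and Vakilian [1].

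**Lemma 3** *Let $\tau,r$ be positive integers, let $\dim Y\le\tau$, and let $J$ be a set of more than $2\tau r$ indices. There are an index $i\in J$ and a vector $\zeta\perp Y$, supported on $J$, such that*
$$\zeta_i=r,\qquad |\zeta_j|\le1\ \ (j\ne i),\qquad \sum_{j\ne i}\zeta_j^2\le r.$$

*Proof* Let $y_j\in\mathbb R^\tau$ be the rows of a matrix whose columns span $Y$. We first show that any family of more than $2\tau$ rows has a subfamily $B$ of size $2\tau$ such that every other member is $\sum_{j\in B}\gamma_jy_j$ with $\|\gamma\|\le1$.

Work in the span of the family, whose dimension $s$ may be assumed positive. Choose $B$ to maximize $\det G$, where $G=\sum_{j\in B}y_jy_j^T$. For a member $i\notin B$, the Cauchy–Binet formula gives
$$(2\tau+1-s)\det(G+y_iy_i^T)=\sum_{j\in B\cup\{i\}}\det(G+y_iy_i^T-y_jy_j^T)\le(2\tau+1)\det G.$$
Hence $y_i^TG^{-1}y_i\le1$, and we can take $\gamma_j=y_j^TG^{-1}y_i$.

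Remove such a subfamily from $J$, and repeat until $r$ have been removed. Let $i$ be an index that remains. Adding the $r$ representations of $y_i$, which have disjoint supports, gives the required relation $\sum_j\zeta_jy_j=0$. □

For the rest of this section and the next, put
$$\beta=\exp(-140),\qquad c=10^{-5}\beta,\qquad r=\Big\lfloor\frac m{1000T}\Big\rfloor, \tag{3.1}$$
and assume that $1\le T\le cm$. In particular, $m\ge1/c$ and $r\ge m/(2000T)$.

**Lemma 4** *Let a state satisfy $p^Tq\le\beta^2r^2/8$. Let $J_p$ and $J_q$ be index sets on which $p_i>\beta$ and $q_i>\beta$, respectively. Call a weight matrix admissible if each of its halves contains at least $m/10$ indices of $J_p$ and at least $m/10$ indices of $J_q$.*

*Then any sequence of at most $2T$ requests with admissible weights can be answered, as long as $\dim U,\dim W\le2T$. Products $Ax$ may be interleaved. The value of $p^Tq$ does not change. The vector $p$ changes only on $J_p$, the vector $q$ changes only on $J_q$, and no entry falls more than $\beta$ below its initial value.*

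*Proof* Write the accumulated change of $p$ as $\beta g$, so that initially $g=0$. Call $j\in J_p$ *live* if $|g_j|\le1/2$.

Given a request, let $Y$ be the subspace of Lemma 1, enlarged by $g$. Its dimension is at most $10T+8\le18T$. Apply Lemma 3 with $\tau=18T$ to the live indices in the half on which $p$ is to be changed, and add $\beta\zeta/2$ to $p$. Treat $q$ in the same way on the other half. Both changes have norm at least $\beta r/2$, so the first inequality in (2.2) holds.

Only live entries are changed. Hence $g\ge-e$ at all times, and the witnesses stay positive. It remains to check that enough live indices are available.

Let $\Phi=\sum_j\min\{g_j^2,1\}$. For $j\ne i$ in the support of $\zeta$, both $|g_j|$ and $|g_j+\zeta_j/2|$ are at most $1$. Since $\zeta\perp g$, one request increases $\Phi$ by at most
$$1+\sum_{j\ne i}\big(g_j\zeta_j+\zeta_j^2/4\big)\le1-rg_i+r/4\le2r.$$
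Every index of $J_p$ that is not live contributes more than $1/4$ to $\Phi$. So at most $16rT\le m/20$ of them are lost. At least $m/20$ live indices remain in each half, and $m/20>36Tr=2\tau r$. The argument for $q$ is the same. □

## 4 The price of a factorization

Lemma 4 needs $p^Tq$ to be of order $(m/T)^2$ at most, while many entries of both witnesses are of order one. A new factorization may destroy this situation, because its weights may be small where $p$ is large. We shall restore it at a controlled price. The first ingredient produces vectors that cannot be made sparse.

**Lemma 5** *Let $S$ be an index set, and let $N$ be a subspace of vectors supported on $S$, with $\dim N\ge|S|-m/20$. For every $f\in\mathbb R^m$ there is $\xi\in N$, with $\|\xi\|_\infty\le1/2$, that has the following property. If $h-f-\xi\perp N$, then $|h_i|<\beta$ for fewer than $m/10$ indices $i\in S$.*

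*Proof* We use Vaaler's theorem [21]: the intersection of a cube $[-1/2,1/2]^k$ with a linear subspace has volume at least $1$ in that subspace. So the candidates $\xi$ fill a volume of at least $1$ in $N$.

Fix $J\subseteq S$ with $|J|\ge m/10$. The members of $N$ supported on $J$ form a subspace $N_J$ of dimension at least $m/20$. Suppose that $h-f-\xi\perp N$ and that $|h_i|<\beta$ on $J$. Then the projection of $f+\xi$ onto $N_J$ has norm at most $\beta\sqrt m$. The component of $\xi$ orthogonal to $N_J$ has norm at most $\sqrt m$.

In every dimension, a ball of radius $\sqrt m$ has volume at most $\int\exp(\pi m-\pi\|x\|^2)\,dx=\exp(\pi m)$. Hence the candidates excluded by $J$ have volume at most $\beta^{m/20}\exp(2\pi m)$. There are at most $2^m$ sets $J$, and $2\pi+\log2<7$. So the total excluded volume is less than $1$. □

The second ingredient is a change of coordinates. Let $\bar p,\bar q>0$ be such that $\bar p_i\bar q_i$ does not depend on $i$. A *scaling* divides the vectors of $U$, and $p$, entrywise by $\bar p$. It divides the vectors of $W$, and $q$, entrywise by $\bar q$. Inner products between the two groups are multiplied by a common positive factor, so states remain states. A primal request becomes a primal request with weights $D_{ii}\bar p_i/\bar q_i$, and a dual request becomes a dual request with weights $D_{ii}\bar q_i/\bar p_i$.

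**Lemma 6** *Let $(U,W,p,q)$ be a state with $\dim U,\dim W\le2T$, and let $0<\sigma\le1$. Let a list of at most $m^2$ weight matrices be given, each marked as primal or dual. There is a scaling after which $p^Tq=m$, and there are vectors $p^*,q^*\ge0$ in the scaled coordinates, such that:*

*(i) $p'=p^*+\sigma p$ and $q'=q^*+\sigma q$ are witnesses for $U,W$, and $p'^Tq'\le8\sigma m$;*

*(ii) each half of each scaled matrix in the list contains at least $m/10$ indices with $p_i^*\ge\beta$, and at least $m/10$ indices with $q_i^*\ge\beta$.*

*Proof* Put $M=p^Tq$. The function $(M/m)\sum_i\log x_i-q^Tx$ attains its maximum over the positive vectors of $W^\perp$ at some point $\bar p$. Define $\bar q_i=M/(m\bar p_i)$. The optimality condition says that $\bar q\in q+W$. Hence $\bar q\perp U$ and $p^T\bar q=\bar p^Tq=M$. After scaling by $\bar p,\bar q$ we therefore have
$$e\perp U+W,\qquad p^Tq=e^Tp=e^Tq=m. \tag{4.1}$$

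Next, split the indices into two sets, $S_1$ and $S_2$, by independent fair coin tosses. By Hoeffding's inequality, a given half meets one of these sets in fewer than $m/5$ indices with probability at most $2\exp(-m/200)$. There are at most $2m^2$ halves, and $m\ge1/c$. So we can fix a partition for which this never happens.

Let $N_k$ consist of the vectors supported on $S_k$ and orthogonal to $U+W$. Then $\dim N_k\ge|S_k|-4T\ge|S_k|-m/20$. Apply Lemma 5 to $N_1$ with $f=p+e$, and to $N_2$ with $f=q+e$. This gives vectors $\xi$ and $\eta$. Put
$$p^0=p+e+\xi,\qquad q^0=q+e+\eta,\qquad L_0=U+N_2.$$
Both $p^0$ and $q^0$ are positive. By linear programming duality there are nonnegative vectors
$$p^*\in p^0+L_0,\qquad q^*\in q^0+L_0^\perp,\qquad\text{with}\quad p^{*T}q^*=0.$$

Since $p^0\perp W$ and $L_0\perp W$, we have $p^*\perp W$. Since $q^0\perp U$ and $U\subseteq L_0$, we have $q^*\perp U$. So $p'$ and $q'$ are witnesses. Furthermore, $(p^*-p^0)^T(q^*-q^0)=0$, while $p\le p^0\le p+\tfrac32e$ and $q\le q^0\le q+\tfrac32e$. Together with (4.1), this gives
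$$q^Tp^*+p^Tq^*\le q^{0T}p^*+p^{0T}q^*=p^{0T}q^0\le\tfrac{25}4m.$$
Thus $p'^Tq'\le(\tfrac{25}4\sigma+\sigma^2)m\le8\sigma m$, which proves (i).

Finally, $p^*-p^0\perp N_1$ and $q^*-q^0\perp N_2$. By Lemma 5, fewer than $m/10$ indices of $S_1$ have $p_i^*<\beta$, and fewer than $m/10$ indices of $S_2$ have $q_i^*<\beta$. Now (ii) follows from the choice of the partition. □

Observe that Lemma 6 multiplies $p^Tq$ by at most $8\sigma$, and multiplies each entry of the witnesses by at least $\sigma$. It is the agreement of these two powers of $\sigma$ that yields the exact exponent.

**Theorem 1** *Let $\kappa\ge2$, $K\ge1$ and $1\le T\le cQ$, with $Q$ as in (1.4) and $c$ as in (3.1). For every $(K,T)$-method there is a matrix $A$, with $A^TA=I$ and $\kappa(A)\le\kappa$, for which $A\hat x$ has a nonpositive entry. In particular, for $b=e$,*
$$F(\hat x)\ge1\qquad\text{and}\qquad\min F=0.$$
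*There is also an inconsistent system $A'x\ge e$ on which the method receives exactly the same answers.*

*Proof* By Lemma 2, it is enough to answer all the requests and to finish with $e^Tp\le\kappa m\min_ip_i$. Put
$$\sigma=\frac{\beta^2r^2}{64m}.$$

Suppose that $\sigma>1$. Then the initial state satisfies Lemma 4, with all indices in both $J_p$ and $J_q$. Every weight matrix is admissible. At the end, $p,q\ge(1-\beta)e$ and $p^Tq=m$. Hence $e^Tp/(m\min_ip_i)\le(1-\beta)^{-2}\le2$.

Now suppose that $\sigma\le1$. We may postpone every factorization after the first until it is used, so that at most $T+1$ are made. Each factorization starts a *phase*, which lasts until the next one.

At the start of a phase, form a list from $I$ and all the matrices factorized so far. Each of them is entered as a primal matrix, and its projector $E_Z$ is entered as a dual matrix. Every request in the phase has its weights in this list. Apply Lemma 6, and adopt the witnesses $p',q'$. In the scaled coordinates,
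$$p'^Tq'\le8\sigma m=\beta^2r^2/8.$$
So Lemma 4 answers all the requests of the phase, with
$$J_p=\{i\mid p_i^*\ge\beta\},\qquad J_q=\{i\mid q_i^*\ge\beta\}.$$
The decreases allowed by that lemma are absorbed by $p^*$ and $q^*$.

Returning to the original coordinates, we see that a phase which starts from $p,q$ ends with witnesses that are at least $\sigma p$ and $\sigma q$. Their inner product is at most $8\sigma p^Tq$. After the last phase, say the $k$th, where $k\le K$,
$$p\ge\sigma^ke,\qquad q\ge\sigma^ke,\qquad p^Tq\le(8\sigma)^km.$$
The last two relations give $e^Tp\le8^km$. Therefore
$$\frac{e^Tp}{m\min_ip_i}\le\Big(\frac8\sigma\Big)^K\le\Big(\frac{512\cdot2000^2\,T^2}{\beta^2m}\Big)^K\le\Big(\frac{T^2}{c^2m}\Big)^K\le\kappa.\qquad\square$$

## 5 A rescaled fixed matrix algorithm

In this section we attain the exponent of Theorem 1. The algorithm consists of $K$ cycles, each with one factorization. The first $K-1$ cycles rescale the rows so as to reduce (1.3), in the spirit of [4, 18]. The last cycle finds a solution.

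The inner iteration is a form of Douglas–Rachford splitting [14], which has been applied to barrier problems in, for example, [15]. We add one device: when a coordinate of the iterate becomes large, the corresponding column of the projector is stored, and that coordinate is treated exactly from then on. The idea of storing the part of a matrix that obstructs fast progress comes from the "smooth until proven guilty" method of Karmarkar, O'Carroll and Sidford [9].

Let $s>0$ be the current vector of row scales, and put $L=\operatorname{diag}(s)^{-1}\operatorname{Range}(A)$. An orthogonal projection onto $L$ costs one solve with $D=\operatorname{diag}(s)^{-2}$. Write
$$\kappa_s=\min\{e^Tf/m\mid f\in L,\ f\ge e\}.$$
A cycle works with an affine set $\mathcal G$ and a number $\lambda$, of one of two types:
$$\text{rescaling cycle:}\quad\mathcal G=(e+L)\times(e+L^\perp),\quad\lambda>0;$$
$$\text{final cycle:}\quad\mathcal G=(-2e+L)\times L^\perp,\quad\lambda=0.$$
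It also has a threshold $h>0$. Starting from $\chi=0$, $S=\emptyset$ and $t=0$, it repeats the following steps until $t=h$.

**Step 1:** Find $(p,q)\in\mathcal G$ such that
$$p_i+q_i=(\chi_i^2+4\lambda)^{1/2}\ \ (i\notin S),\qquad p_i,q_i\ge0,\ \ p_iq_i=\lambda\ \ (i\in S). \tag{5.1}$$

**Step 2:** Put $d_i=(p_i-q_i-\chi_i)/2$ for $i\notin S$, and $d_i=0$ for $i\in S$. Let $\theta$ be the largest number in $[0,1]$ with $\|\chi+\theta d\|_\infty\le h$ and $t+\theta\le h$.

**Step 3:** Replace $\chi$ by $\chi+\theta d$, and $t$ by $t+\theta$. Add to $S$ every new index with $|\chi_i|=h$, and store the projection of the $i$th unit vector onto $L$.

The cycle returns $(\bar p,\bar q)\in\mathcal G$, the average of the pairs of Step 1 with weights $\theta/h$.

Let us verify that Step 1 is well defined when $\kappa_s<\infty$. Write $\omega_i=(\chi_i^2+4\lambda)^{1/2}$. In a rescaling cycle, (5.1) is the optimality condition for minimizing
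$$e^Tp+\tfrac12\sum_{i\notin S}(p_i-\omega_i)^2-\lambda\sum_{i\in S}\log p_i$$
over $e+L$. This function is coercive and is finite at $e$, so a minimizer exists. In the final cycle, (5.1) is the optimality condition for minimizing $\frac12\sum_{i\notin S}(p_i-\omega_i)^2$ over $-2e+L$, subject to $p_i\ge0$ for $i\in S$. This convex quadratic program is feasible and bounded below, so it also has a solution.

Step 1 needs only one new solve. Indeed, a pair in $\mathcal G$ is determined from $p+q$ by a projection onto $L$, and $p+q$ is prescribed outside $S$. Project the prescribed part, including the constant shift. The stored columns then express $(p,q)$ in terms of the $|S|$ unknown sums, and these are found without further access to $A$.

**Lemma 7** *Suppose that $\mathcal G$ contains a nonnegative pair $(p^*,q^*)$ with $p_i^*q_i^*=\lambda$ for all $i$ and $\|p^*-q^*\|_1\le h^2/2$. Then the cycle makes at most $3h+1$ solves, and*
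$$\bar p+e\ge0,\qquad\bar q+e\ge0,\qquad(\bar p_i+1)(\bar q_i+1)\ge\lambda\quad\text{for all }i. \tag{5.2}$$

*Proof* In each iteration put $a=p-d$ and $a'=q+d$. By (5.1), $a,a'\ge0$ and $a_ia_i'=\lambda$ for all $i$. Hence $(a_i-p_i^*)(a_i'-q_i^*)\le0$. Also, $a_i-a_i'=\chi_i$ for $i\notin S$.

Let $\chi^*=p^*-q^*$. Since both pairs belong to $\mathcal G$,
$$0=(p-p^*)^T(q-q^*)=(a-p^*)^T(a'-q^*)-d^T(\chi-\chi^*)-\|d\|^2.$$
Thus $d^T(\chi-\chi^*)\le-\|d\|^2$, and Step 3 does not increase $\|\chi-\chi^*\|$. Since $\chi$ starts at zero,
$$|S|h^2\le\|\chi\|^2\le2\chi^T\chi^*\le2h\|\chi^*\|_1\le h^3.$$
So $|S|\le h$. Every iteration except the last has $\theta=1$ or enlarges $S$. Hence there are at most $2h+1$ iterations, and at most $h$ stored columns.

Let $\bar a,\bar a'$ be the weighted averages of $a,a'$. For the final value of $\chi$ we have $\bar p=\bar a+\chi/h$ and $\bar q=\bar a'-\chi/h$. Therefore $\bar p+e\ge\bar a$ and $\bar q+e\ge\bar a'$. The Cauchy–Schwarz inequality gives $\bar a_i\bar a_i'\ge\lambda$. □

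**Theorem 2** *For every $\kappa\ge2$ and $K\ge1$ there is a $(K,T)$-method, with $T\le14KQ$, that solves $Ax\ge e$ whenever $A$ has rank $n$ and $\kappa(A)\le\kappa$.*

*Proof* It is enough to find $x$ with $Ax>0$, since a multiple of $x$ then solves the system. Put $\rho=\kappa^{1/K}$ and $h=\sqrt{18\rho m}$. Start from $s=e$, and use $\lambda=8\rho$ in the $K-1$ rescaling cycles.

In a rescaling cycle, the pair $(p^*,q^*)$ of Lemma 7 is obtained by solving (5.1) with all indices in $S$. From $(p^*-e)^T(q^*-e)=0$ we get
$$e^T(p^*+q^*)=(\lambda+1)m\le h^2/2.$$
So the lemma applies. Write
$$\tilde p=\bar p+e=u+2e,\qquad\tilde q=\bar q+e=w+2e,$$
where $u\in L$ and $w\in L^\perp$. By (5.2), $\tilde p>0$. Define the new scales by $s_i'=s_i\tilde p_i$.

If $f$ attains $\kappa_s$, then $u+2f$ belongs to $L$ and $u+2f\ge\tilde p$. Hence
$$\kappa_{s'}\le\frac1m\sum_i\frac{u_i+2f_i}{\tilde p_i}\le1+\frac2{\lambda m}f^T\tilde q=1+\frac{4\kappa_s}\lambda.$$
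By induction, the $j$th cycle starts with $\kappa_s\le2\rho^{K-j+1}$.

In particular, the final cycle starts with $\kappa_s\le2\rho$. Here Lemma 7 applies with $(p^*,q^*)=(2f-2e,0)$. It gives $\bar p+2e\ge e$, and $\bar p+2e\in L$. This vector is a known linear combination of computed projections. The same combination of the returned solutions gives $x$ with $Ax>0$. The number of solves is at most
$$K(3h+1)\le14K\sqrt m\,\kappa^{1/(2K)}.$$

It remains to treat the other two terms of $Q$. First, $n$ products disclose $A$. Second, $m-n+1$ solves with $D=I$ suffice. To see this, repeatedly project onto $\operatorname{Range}(A)$ a positive vector $v$ that is orthogonal to all earlier residuals. Such a vector exists because the system is consistent. If the residual $w$ vanishes, we are done. Otherwise $w^Tv>0$, so $w$ is independent of the earlier residuals. This can happen at most $m-n$ times. □

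At least one query is always necessary, since one point cannot serve both $A$ and $-A$. Hence Theorems 1 and 2 prove (1.4).

## 6 Consequences for hybrid algorithms

With a polynomial bound on $\kappa$, the two theorems usually determine the number of factorizations exactly.

**Corollary 1** *Fix $1/2<\alpha<1$ and $\gamma>0$ such that $\gamma/(2\alpha-1)$ is not an integer. Let $n=\lfloor m/2\rfloor$. For all sufficiently large $m$, the least $K$ for which a $(K,\lfloor m^\alpha\rfloor)$-method solves every system $Ax\ge e$ with $\kappa(A)\le m^\gamma$ is*
$$\Big\lceil\frac\gamma{2\alpha-1}\Big\rceil.$$

*Proof* For fixed $K$, (1.4) shows that $T^*$ has order $m^{\min\{1,\,1/2+\gamma/(2K)\}}$. Compare this exponent with $\alpha$. □

Theorem 1 of [5] states that the correction vectors of the fixed matrix iteration converge to $y^*$. The next result limits the speed of this convergence for every $(K,T)$-method.

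**Corollary 2** *Let $1\le T\le c\min\{n,m-n\}$, and put $\rho=\max\{2,\,T^2/(c^2m)\}$. For every $(K,T)$-method there is a problem (1.1), with $A^TA=I$, $\|b\|\le1$, and a minimizer satisfying $\|x^*\|\le1$, on which*
$$\|(b-A\hat x)_+-y^*\|\ge\frac1{m\rho^K}\ge m^{-K-1}.$$

*Proof* Take $\kappa=\rho^K$ and $b=e/(m\kappa)$. Then $T\le cQ$, so Theorem 1 applies to the method run with this $b$. For the resulting matrix, (1.3) gives a feasible point with $\|x^*\|=\|Ax^*\|\le e^TAx^*\le1$. Thus $y^*=0$. Some entry of $A\hat x$ is nonpositive, which gives the first inequality. The second holds because $\rho\le m$. □

Consider now a hybrid algorithm that starts at zero and performs $\mu$ fixed matrix iterations before each Newton step. Allow one product for the stopping test after each solve. Its first $k$ iterations then form a $(k+1,\,2k(\mu+1))$-method, whatever line search is used. This covers Han's minimum-norm direction. It also covers the regularized direction used in [5]: when $A^TA=I$, adding $\delta\|x\|^2$ to (1.2) amounts to using the weights $D+\delta I$ and a modified vector $v$.

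Consequently, as long as $2k(\mu+1)\le c\min\{n,m-n\}$, the worst-case error after $k$ iterations is at least $m^{-k-2}$. Neither momentum, nor other weights, nor the reuse of old factorizations can remove this bound.

The restriction on the total number of queries is necessary, since $n$ products disclose the whole matrix. In particular, the value $\mu=\max\{33,(m+n)/4\}$ used in the experiments of [5] lies outside the range of the corollary.

## 7 Concluding remarks

For deterministic methods in the query model, one fixed matrix requires of the order of $\sqrt{m\kappa}$ queries. Further factorizations replace $\kappa$ by its $K$th root, up to a factor of order $K$ in the count. Both statements hold until the trivial bounds $n$ and $m-n$ take over.

What matters in the lower bound is how often the weights are adapted. Lemma 6 handles a long list of matrices at once. So the proof of Theorem 1 also applies when $K$ counts rounds, each of which factorizes up to $m$ weight matrices.

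The results have several limits. The factor $K$ in (1.4) remains open in this paper. The constant $c$ is extremely small, so the lower bound is an asymptotic statement. The upper bound is proved for the system $Ax\ge e$ with a known bound on $\kappa(A)$, and it does not charge for the auxiliary problem in Step 1. Finally, the lower bound does not cover randomized methods, and the result of [12] suggests that they can do better when $n$ is much smaller than $m$. Whether they can save factorizations when $n$ is about $m/2$ is a natural next question.
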